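# Minimax Analysis of Advantage and Policy Gradient Estimation for Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradient analysis of Bai, Mondal and Aggarwal rests on estimating the advantage function from one trajectory of length $H$, with squared error $\tilde{\mathcal O}(t_{\rm mix}^3t_{\rm hit}/H)$. We determine how far this can be improved. That rate turns out to be the minimax rate for the *value* function. For the advantage function, the minimax on-policy error is $\Theta(t_{\rm mix}^{3/2}t_{\rm hit}/H)$ when action probabilities are bounded below and $t_{\rm mix}\le t_{\rm hit}^2$. We also find the rate for slower mixing and rare actions, for a single state-action pair, and for the policy gradient. Upper and lower bounds match up to absolute constants at the epoch lengths that Bai et al. use. One estimator attains all the rates without knowing $t_{\rm mix}$ or $t_{\rm hit}$.

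## 1 Introduction

In average reward reinforcement learning, a learner without a simulator must evaluate its policy from a single continuing trajectory. For a policy gradient (PG) method, the object to evaluate is the advantage function. Its accuracy determines how long each policy must be run before the next update.

Bai et al. (2024) gave the first regret analysis of PG with general parameterization in this setting. Their $\tilde{\mathcal O}(T^{3/4})$ term has since been reduced to $\tilde{\mathcal O}(\sqrt T)$ (Ganesh et al. 2025). Naskar et al. (2026) then showed that the Fisher and transfer error assumptions behind both results, imposed on all of $\mathbb R^{\mathrm d}$, already place every policy in the class within the approximation error of the optimum.

The statistical core of Bai et al., their Lemmas 2 and 3, uses neither assumption. These lemmas bound the errors of the advantage and the gradient by $t_{\rm mix}^3t_{\rm hit}/H$, up to logarithms and policy-dependent factors. The authors also remark that their estimates of $V$ and $Q$ need not be accurate even though the difference is. This paper finds the optimal form of both lemmas. It also shows that the remark reflects a real gap between the two estimation problems.

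### 1.1 Challenges and Contribution

Let $\tau$ and $h$ bound the mixing and hitting times. Table 1 lists our results. In the main regime, the optimal dependence on $\tau$ for advantages is the square root of the optimal dependence for values.

The main difficulty is that noise at one state propagates through the Poisson equation to every other state. The usual energy estimate for this propagation gives an advantage error of $\tau^2h/H$. We improve it by splitting the relevant potential at a threshold. Below the threshold its energy is small. Above it there are few states, and each has bounded influence however slowly the chain mixes. Balancing the two parts gives the exponent $3/2$.

The lower bound uses many cycles of length about $\sqrt\tau$. Each hides a small signal that can be observed only once every $\tau$ steps or so. Diffusion along the cycle magnifies the signal by $\sqrt\tau$ in the advantage function.

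## 2 Related Works

| Target | Bai et al. (2024), up to logarithms | Minimax rate (this paper) |
|---|---|---|
| Advantage, on-policy mean square | $\lvert\mathcal A\rvert\tau^3h$ | $\tau h\min\{\sqrt{\tau/p},\,h/p\}$ |
| Advantage of one pair | $\tau^3h/p$ | $(\tau h/p)\min\{\tau,\,h/p\}$ |
| Policy gradient | $\lvert\mathcal A\rvert G^2\tau^3h$ | $G^2\tau\min\{\tau,\,h^2\}$ |
| Value, on-policy mean square | none | $\tau^3h$ |

*Table 1: Squared error multiplied by $H$. In the first row, $p\ge1/\tau$ is a lower bound on all action probabilities. In the second, it is the probability of the action in question. $G$ bounds the score.*

The estimator of Bai et al. comes from Wei et al. (2020), whose bound is also cubic in the mixing time. Wei et al. define the hitting time over all policies, whereas Bai et al. define it over the parameterized class. We show that this choice changes the optimal exponent from $1$ to $3/2$.

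The closest work in spirit is Cheikhi and Russo (2023). For terminating chains, they show that temporal difference learning can estimate value differences much better than Monte Carlo, with an asymptotic bound in terms of a trajectory crossing time. Farias et al. (2022) study the asymptotic variance of an averaged difference of $Q$ values. Kallus and Uehara (2020) derive efficiency bounds for off-policy gradients. For value estimation, see Khamaru et al. (2021) and Duan and Wainwright (2022). A lower bound cubic in the mixing scale for the optimal $Q$ function appears in arXiv:2612.46828. To our knowledge, none of these works gives the first three rates in Table 1. We include the fourth for comparison.

Several ingredients are borrowed. Plug-in estimation and its linearization are standard. Eligibility traces (Baxter and Bartlett 2001) already suggest the $\tau^2$ branch of the gradient rate up to logarithms. Truncating a potential is a classical method for elliptic equations with $L^1$ data (Boccardo and Gallouët 1989). Our bound on the influence of one state is related to entrywise perturbation theory (O'Cinneide 1993). Slowly changing reward states are a standard lower bound device (Jaksch et al. 2010; Jin and Sidford 2021).

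## 3 Formulation

Consider an MDP with known finite state and action sets $\mathcal S,\mathcal A$, unknown transitions, and rewards $r(s,a)\in[0,1]$. Let $\{\pi_\theta\}_{\theta\in\Theta}$ be a class of strictly positive policies.

**Assumption 1.** Every stationary policy induces an irreducible and aperiodic chain.

**Assumption 2.** $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ for all $\theta,s,a$.

Assumption 2 is needed only for the gradient.

**Definition 1.** Let $P^\pi$ and $d^\pi$ be the state kernel and stationary law of $\pi$. Then $t_{\rm mix}$ is the least $t\geq 1$ with $\|(P^{\pi_\theta})^t(s,\cdot)-d^{\pi_\theta}\|_1\le1/4$ for all $s,\theta$, and $t_{\rm hit}=\sup_{s,\theta}1/d^{\pi_\theta}(s)$.

Fix an integer $\tau\ge t_{\rm mix}$ and a number $h\ge t_{\rm hit}$, so that $|\mathcal S|\le h$. Fix a known policy $\pi=\pi_\theta$ and drop it from superscripts. The gain $J$ and the value functions satisfy
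$$Q(s,a)=r(s,a)-J+\mathbf E[V(s')\mid s,a],\qquad V(s)=\sum_a\pi(a|s)Q(s,a),\qquad \sum_sd(s)V(s)=0.$$
The advantage is $A=Q-V$.

We write $\mathbf E_d$ for expectation over a stationary transition $(s,a,s')$. The policy gradient theorem (Sutton et al. 1999) gives $\nabla J=\mathbf E_d[A\,\nabla\log\pi]$. For a function $f$ on states, put
$$\|f\|^2=\mathbf E_df(s)^2,\qquad \mathcal E(f)=\mathbf E_d(f(s')-f(s))^2,\qquad \Pi f=\mathbf E_df(s),\qquad Z=\sum_{t\ge0}(P^t-\Pi).$$
Then $Z(I-P)=(I-P)Z=I-\Pi$ and $V=Z\bar r$, where $\bar r(s)=\sum_a\pi(a|s)r(s,a)$. Let $\sigma^2(x)=\operatorname{Var}(r(s,a)+V(s')\mid s=x)$.

An estimator observes $H$ consecutive transitions and rewards under $\pi$, from an arbitrary initial law. Its *on-policy error* is $L(\hat A)=\mathbf E_d(\hat A-A)^2$. Under the tabular softmax parameterization, this is the squared Fisher norm error of the natural gradient. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

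## 4 Algorithm

**Algorithm 1.** Split the trajectory into three blocks of length $H_0=\lfloor H/3\rfloor$.

1. Let $\hat d$ be the empirical state distribution of block 1, and set $n_s=\lceil H_0\hat d(s)/3\rceil$.
2. From the first $n_s$ transitions out of each $s$ in block 2, form the empirical state kernel $\hat P$ and mean reward $\hat r$. Solve $(I-\hat P)\hat V=\hat r-\hat J\mathbf 1$ with $\sum_s\hat d(s)\hat V(s)=0$.
3. From the first $n_s$ transitions $(a_i,r_i,s_i')$ out of each $s$ in block 3, compute
$$\hat A(s,a)=\frac1{n_s}\sum_{i=1}^{n_s}\Big(\frac{1\{a_i=a\}}{\pi(a|s)}-1\Big)\big(r_i+\hat V(s_i')-\hat V(s)\big).$$
4. Set $\omega=\sum_{s,a}\hat d(s)\pi(a|s)\hat A(s,a)\nabla\log\pi(a|s)$.
5. Clip $\hat A$ and $\hat V$ to $[-H,H]$, and project $\omega$ onto the ball of radius $GH$.

The algorithm returns zeros if some $n_s=0$, if a block has too few visits, or if step 2 has no solution.

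We analyze it under the condition
$$H\ge C\tau^2h^2\log H,\qquad H\ge3,\tag{1}$$
where $C$ is a large absolute constant. Bai et al. use $H=16\tau h\sqrt T(\log T)^2$. Completing even one epoch requires $H\le T$, which forces $H\ge256\tau^2h^2(\log T)^4$. Their epochs therefore satisfy (1) once $T$ exceeds an absolute constant.

## 5 Estimation Error Analysis

This section uses the bounds $\tau,h$ only for the policy $\pi$ itself, unless stated otherwise. Proofs are in the appendix.

Call a vector-valued function $\psi(s,a)$ *centered* if $\sum_a\pi(a|s)\psi(s,a)=0$ for all $s$. Each advantage or gradient target has the form $\mathbf E_d[\psi A]$ for a centered $\psi$. Define
$$W_x=Z\big(1_x/d(x)\big),\qquad \Gamma(f)=\mathbf E_d[\psi(s,a)(f(s')-f(s))],\qquad u(x)=\Gamma(W_x).$$
The vector $u(x)$ measures how a Bellman error at $x$ affects the target. Indeed, linearity gives
$$\Gamma(Zf)=\sum_xd(x)f(x)u(x).\tag{2}$$

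**Lemma 1.** Under (1), there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\lesssim H^{-4}$ on which $\hat d\le2d$, and for which the estimates before step 5 satisfy the following. Let $\psi$ be centered and possibly dependent on block 1, and let $\kappa=\lambda_{\max}(\mathbf E_d\psi\psi^\top)$. Conditionally on block 1,
$$H\,\mathbf E\big[1_{\mathcal G}\|\mathbf E_d[\psi(\hat A-A)]\|^2\big]\lesssim\sum_xd(x)\sigma^2(x)\|u(x)\|^2+\min\{\tau\max\|\psi\|^2,\ \tau^2\mathbf E_d\|\psi\|^2\}+\kappa\tau\min\{\tau,h\}.\tag{3}$$
Moreover, $\mathbf E[1_{\mathcal G}\|\hat V-V\|^2]\lesssim\tau^3h/H$.

The first term of (3) determines the rates. Since $\sum_xd(x)\sigma^2(x)\lesssim\tau$, we need to understand the increments of $W_x$. The next lemma is the main step.

**Lemma 2.** Fix $x$. Let $D=W_x(s')-W_x(s)$ and $\alpha(s,a)=\mathbf E[D\mid s,a]-\mathbf E[D\mid s]$.

(a) For every state $y$, $\mathbf E_d[|D|\,1\{s=y\}]\le2$.

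(b) If all action probabilities are at least $p\ge1/\tau$, then $\mathbf E_d\alpha^2\le96\,h\min\{\sqrt{\tau/p},\,h/p\}$.

(c) If all action probabilities are at least $p$, and every stationary policy has stationary probabilities at least $1/h$, then $\mathbf E_d\alpha^2\le4h/p$.

For comparison, $\mathbf E_dD^2$ can be of order $\tau h$. At constant $p$, part (b) says that the choice of action accounts for only $\mathcal O(\sqrt\tau\,h)$ of it. A second bound involves no hitting time.

**Lemma 3.** $\sum_xd(x)\sigma^2(x)\|u(x)\|^2\lesssim\tau^2\,\mathbf E_d\|\psi\|^2$.

Together, the three lemmas give the upper bounds.

**Theorem 1.** Under (1), Algorithm 1 satisfies the following.

(a) If all action probabilities are at least $p\ge1/\tau$, then
$$\mathbf EL(\hat A)\lesssim\frac{\tau h}H\min\Big\{\sqrt{\frac\tau p},\ \frac hp\Big\}.$$

(b) For every pair $(s,a)$, with $p=\pi(a|s)$,
$$\mathbf E(\hat A(s,a)-A(s,a))^2\lesssim\frac{\tau h}{pH}\min\Big\{\tau,\frac hp\Big\}.$$

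(c) $\mathbf E\|\omega-\nabla J\|^2\lesssim G^2\tau\min\{\tau,h^2\}/H$.

(d) $\mathbf E\|\hat V-V\|^2\lesssim\tau^3h/H$.

(e) Under the hypotheses of Lemma 2(c), $\mathbf EL(\hat A)\lesssim\tau h/(pH)$.

Parts (b) and (c) sharpen Lemmas 2 and 3 of Bai et al. Averaging (b) also gives $\mathbf EL(\hat A)\lesssim|\mathcal A|\tau^2h/H$, with no lower bound on action probabilities.

## 6 Lower Bound Analysis

We now construct the main hard family. The actions are $\pm1$, and the evaluated policy has $\pi(+1)=p\le1/2$ at every state. A state is a triple $(c,i,b)$, consisting of a cycle $c\in\{1,\dots,m\}$, a position $i\in\mathbb Z_\ell$ and a bit $b\in\{0,1\}$. The reward is $b$, and the initial state is uniform.

Let $\ell\ge3$, $\phi=2\pi/\ell$, $\lambda=6/\tau$ and $\mu=\lambda\ell^2$, and assume $\mu/p\le1/2$. For unknown signs $z\in\{\pm1\}^m$ and an amplitude $\delta\le1/4$, put
$$\zeta(c,i)=\delta z_c\cos(i\phi).$$
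After action $a$, exactly one of the following occurs.

- With probability $\lambda$, the state is *refreshed*. The new bit is Bernoulli with mean $1/2+\zeta(c,i)$, and the new pair $(c,i)$ is uniform and independent of it.
- With probability $\mu/\pi(a)$, the position moves from $i$ to $i+a$. These two numbers are fixed parameters of the MDP.
- Otherwise the state is unchanged.

**Lemma 4.** This MDP is ergodic, and every stationary policy has mixing time at most $\tau$. All stationary probabilities are at least $1/(76m\ell)$ in each of these cases:

(i) the policy is $\pi_\theta(a|s)\propto e^{a\theta}$, for any $\theta\in\mathbb R$;

(ii) $p=1/2$, $m=1$, and $\pi_\theta(a|s)\propto e^{a\theta v(i)}$ with $v(i)=2+\sin(i\phi)$, for any $\theta\in\mathbb R$;

(iii) $p=1/2$, $\ell=3$, and the policy is any stationary policy.

Moreover, let $k=1+2\ell^2(1-\cos\phi)\in[1,41]$ and $F=\zeta/(\lambda k)$. Under $\pi$,
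$$V=\frac{b-1/2}\lambda+F(c,i),\tag{4}$$
$$Q(s,+1)-Q(s,-1)=\frac\mu p\big(F(c,i+1)-F(c,i)\big)-\frac\mu{1-p}\big(F(c,i-1)-F(c,i)\big).\tag{5}$$

Each sign is observed at about $\lambda H/m$ refreshes, so it stays hidden when $\delta^2$ is a small multiple of $m/(\lambda H)$. By (5), failing to find the signs costs about $\delta^2\ell^2/p$ in on-policy error. Taking $m\ell\asymp h$ and $\ell$ as large as possible gives the main case of the next theorem.

**Theorem 2.** Let $\tau,h\ge228$, $0<p\le1/2$ and $H\ge\tau h$. Fix one part of Theorem 1. In (a), assume $p\ge1/\tau$. In (b), assume $H\ge h/p$. In (c)–(e), take $p=1/2$.

For every estimator, there is a two-action ergodic MDP and a logistic policy class indexed by $\Theta=\mathbb R$, with $t_{\rm mix}\le\tau$ and $t_{\rm hit}\le h$, with the following property. At some policy of the class, the hypotheses of that part hold, and the expected error is at least an absolute constant times the stated bound.

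Hence no part of Theorem 1 can be improved under these conditions. In particular, for two equally likely actions, $\tau\le h^2$ and $H$ as in (1),
$$\inf_{\hat A}\sup\mathbf EL(\hat A)\asymp\frac{\tau^{3/2}h}H,\qquad\qquad\inf_{\hat V}\sup\mathbf E\|\hat V-V\|^2\asymp\frac{\tau^3h}H.$$

## 7 Conclusion

We determined the optimal form of the two estimation lemmas behind the average reward PG analysis of Bai et al. A cubic dependence on the mixing time is necessary for values. For a single advantage or a gradient, the worst-case exponent is $2$. For the on-policy advantage error of a policy bounded away from zero it is $3/2$, and it falls to $1$ if the hitting time bound holds for all policies.

These results concern estimation, and we do not claim a new regret bound. The exact rates for trajectories shorter than (1) remain open.

## References

- Bai, Q.; Mondal, W. U.; and Aggarwal, V. 2024. Regret analysis of policy gradient algorithm for infinite horizon average reward Markov decision processes. *AAAI*. arXiv:2309.01922.
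- Baxter, J.; and Bartlett, P. 2001. Infinite-horizon policy-gradient estimation. *JAIR*.
- Boccardo, L.; and Gallouët, T. 1989. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*
- Cheikhi, D.; and Russo, D. 2023. On the statistical benefits of temporal difference learning. *ICML*.
- Chung, K.-M.; Lam, H.; Liu, Z.; and Mitzenmacher, M. 2012. Chernoff–Hoeffding bounds for Markov chains: generalized and simplified. *STACS*.
- Duan, Y.; and Wainwright, M. J. 2022. Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.
- Farias, V.; Li, A.; Peng, T.; and Zheng, A. 2022. Markovian interference in experiments. *NeurIPS*.
- Ganesh, S.; Mondal, W. U.; and Aggarwal, V. 2025. Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. arXiv:2404.02108.
- Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR*.
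- Jin, Y.; and Sidford, A. 2021. Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*.
- Kallus, N.; and Uehara, M. 2020. Statistically efficient off-policy policy gradients. *ICML*.
- Khamaru, K.; Pananjady, A.; Ruan, F.; Wainwright, M. J.; and Jordan, M. I. 2021. Is temporal difference learning optimal? An instance-dependent analysis. *SIAM J. Math. Data Sci.*
- *Minimax-optimal average-reward RL via λ-targeted Q-learning.* arXiv:2612.46828.
- Naskar, A.; Ganesh, S.; Saxena, N.; Mondal, W. U.; and Aggarwal, V. 2026. Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297.
- O'Cinneide, C. A. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*
- Sutton, R.; McAllester, D.; Singh, S.; and Mansour, Y. 1999. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
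- Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wei, C.-Y.; Jafarnia-Jahromi, M.; Luo, H.; Sharma, H.; and Jain, R. 2020. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*.

## A Proofs for the Section of Estimation Error Analysis

We use the elementary bounds of Lemma 5 throughout. We write $\operatorname{Var}_x(f)=\operatorname{Var}(f(s')\mid s=x)$, so that $\sum_x\operatorname{Var}_x(f)\le h\,\mathcal E(f)$.

### A.1 Proof of Lemma 1

**Independent samples.** Generate blocks 2 and 3 by attaching to each block and state an independent i.i.d. list of transitions, and reading the next entry at each visit. These lists are independent of block 1.

Call a block *good* if it visits every $s$ between $H_0d(s)/2$ and $3H_0d(s)/2$ times. By Lemma 6 and (1), all three blocks are good except with probability $\mathcal O(H^{-4})$. In that case $n_s\gtrsim Hd(s)$, and blocks 2 and 3 each visit $s$ at least $n_s$ times.

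Condition on a good first block. It suffices to analyze the estimator that always reads the first $n_s$ entries of each list, because it agrees with Algorithm 1 when all blocks are good.

Put $\xi=\hat r-\bar r+(\hat P-P)V$. Its coordinates are independent, with mean zero and variances $\sigma^2(x)/n_x$. Hence
$$\mathbf E\|\xi\|^2\lesssim\frac1H\sum_x\sigma^2(x)\lesssim\frac{\tau h}H.\tag{6}$$

**The perturbation operator.** On $L^2(d)$, write
$$M=(\hat P-P)Z=\sum_{x,i}X_{x,i},\qquad X_{x,i}f=n_x^{-1}l_{x,i}(f)1_x,\qquad l_{x,i}(f)=(Zf)(s_i')-(PZf)(x).$$
The summands are independent with mean zero. Since $\|f\|_\infty\le\sqrt h\|f\|$, we have $\|l_{x,i}\|\le6\tau\sqrt h$, and so $\|X_{x,i}\|\lesssim\tau h/H$. Also,
$$\sum_{x,i}\mathbf E\|X_{x,i}f\|^2=\sum_x\frac{d(x)}{n_x}\operatorname{Var}_x(Zf)\lesssim\frac{\tau h}H\|f\|^2.$$
For an orthonormal basis $(f_j)$ of $L^2(d)$, we have $\mathbf E\|l_{x,i}\|^2=\sum_j\operatorname{Var}_x(Zf_j)\le8\tau h^2$. The operator $\sum\mathbf EX_{x,i}X_{x,i}^*$ is diagonal, with entries
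$$\frac{d(x)}{n_x}\mathbf E\|l_{x,1}\|^2\lesssim\frac{\tau h\min\{\tau,h\}}H.$$
By Lemma 7, $\|M\|^2\lesssim\tau h\min\{\tau,h\}(\log H)/H$ except with probability $\mathcal O(H^{-4})$. For $C$ large in (1), this implies the event
$$\mathcal N=\Big\{\|M\|^2\le\frac{\min\{\tau,h\}}{4\tau h}\Big\},$$
on which $\|M\|\le1/2$. Let $\mathcal G$ be the event that $\mathcal N$ holds and all blocks are good.

**Linearization.** On $\mathcal N$, set $e=(I-M)^{-1}\xi$ and $\Delta=Ze$. Then
$$(I-\hat P)\Delta=\xi-\Pi e,\qquad(I-\hat P)V=\hat r-J-\xi.$$
So $V+\Delta$ solves the empirical Poisson equation.

The solution is unique up to a constant. Indeed, if $(I-\hat P)g$ is constant and $w=(\hat P-P)g$, then $g-\Pi g=Zw$. This gives $w=Mw$, so $w=0$ and $g$ is constant.

Since $\|e\|\le2\|\xi\|$ and $\|e-\xi\|\le2\|M\|\|\xi\|$, (6) gives
$$\mathbf E[1_{\mathcal N}\|e\|^2]\lesssim\frac{\tau h}H,\qquad\mathbf E[1_{\mathcal N}\|e-\xi\|^2]\lesssim\frac{\min\{\tau,h\}}H.\tag{7}$$

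The normalization of $\hat V$ and the bound $\hat d\le2d$ give $\|\hat V-V\|\le3\|\Delta\|+|\sum_s\hat d(s)V(s)|$. The claim about $\hat V$ now follows from $\|\Delta\|\le4\tau\|e\|$, (7) and Lemma 5(b).

**The three terms.** Let $Y=r(s,a)+\hat V(s')-\hat V(s)$. Because $\psi$ is centered, $\mathbf E_d[\psi\hat A]$ is the $d$-weighted sum of the block 3 sample means of $\psi Y$. Given the block 2 lists, its mean is $\mathbf E_d[\psi A]+\Gamma(\Delta)$. Thus
$$\mathbf E_d[\psi(\hat A-A)]=\Gamma(Z\xi)+\eta+\Gamma(Z(e-\xi)),$$
where $\eta$ has conditional second moment $\lesssim H^{-1}\mathbf E_d[\|\psi\|^2Y^2]$.

By (2) and independence of the coordinates of $\xi$,
$$\mathbf E\|\Gamma(Z\xi)\|^2=\sum_x\frac{d(x)^2\sigma^2(x)}{n_x}\|u(x)\|^2.$$
This gives the first term of (3).

Next, $\mathbf E_dY^2\lesssim\tau(1+\|e\|^2)$ and $\max Y^2\lesssim\tau^2(1+h\|e\|^2)$. By (1) and (7), $\mathbf E[1_{\mathcal N}h\|e\|^2]\lesssim1$. This gives the second term.

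Finally, Cauchy–Schwarz gives $\|\Gamma(Zf)\|^2\le\kappa\,\mathcal E(Zf)\le8\kappa\tau\|f\|^2$. With $f=e-\xi$ and (7), this gives the third term. ∎

### A.2 Proof of Lemma 2

Let $W$ be $W_x$ shifted to have median zero under $d$. We have $(I-P)W=1_x/d(x)-1$, which has $L^1(d)$ norm at most $2$. Since $P$ is a contraction on $L^1(d)$, the norm of $(I-P^t)W$ is at most $2t$.

For a convex $1$-Lipschitz function $\varphi$ with subgradient $\varphi'$, let
$$B(w',w)=\varphi(w')-\varphi(w)-\varphi'(w)(w'-w)\ge0.$$
Along a stationary trajectory, $\varphi(W(s_t))$ and $\varphi(W(s_0))$ have the same mean. Therefore
$$\mathbf E\,B(W(s_t),W(s_0))=\mathbf E_d\big[\varphi'(W)\,(I-P^t)W\big]\le2t.\tag{8}$$

**(a)** Take $t=1$ and $\varphi(w)=|w-W(y)|$, with subgradient zero at the kink. On $\{s_0=y\}$ we have $B=|D|$, so (8) gives the claim.

**(b)** Fix $\Lambda>0$. First take $t=\tau$ and $\varphi(w)=|w-\Lambda|$. If $W(s_0)>\Lambda$ and $W(s_\tau)\le0$, then $B\ge2\Lambda$. From every starting state, $\Pr(W(s_\tau)\le0)\ge1/2-1/8$. So (8) gives $d(W>\Lambda)\le3\tau/\Lambda$. The same argument applies to $-W$. Since every state has mass at least $1/h$,
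$$\#\{y:|W(y)|>\Lambda\}\le6\tau h/\Lambda.\tag{9}$$

Next take $t=1$, and let $\varphi'(w)$ be $w/(2\Lambda)$ clipped to $[-1,1]$. If $|W(s)|\le\Lambda$, then
$$B\ge\int_0^{|D|}\frac{\min\{w,\Lambda\}}{2\Lambda}\,dw\ge\frac14\min\Big\{\frac{D^2}\Lambda,|D|\Big\}.$$
Consequently,
$$\mathbf E_d\big[\min\{D^2/\Lambda,|D|\}\,1\{|W(s)|\le\Lambda\}\big]\le8.\tag{10}$$

Split $D=D_1+D_2$, where $D_1=D\,1\{|W(s)|\le\Lambda,\ |D|\le\Lambda\}$. By (10), $\mathbf E_dD_1^2\le8\Lambda$.

Let $\iota(y)=\mathbf E_d[|D_2|1\{s=y\}]$. Part (a) gives $\iota(y)\le2$. Together with (9) and (10), this gives $\sum_y\iota(y)\le8+12\tau h/\Lambda$. Every state-action pair has stationary mass at least $p/h$, so
$$\mathbf E_d\big(\mathbf E[D_2\mid s,a]\big)^2\le\frac hp\sum_y\iota(y)^2\le\frac{2h}p\Big(8+\frac{12\tau h}\Lambda\Big).\tag{11}$$
Centering over actions only decreases the second moment. Hence
$$\mathbf E_d\alpha^2\le\mathbf E_d\big(\mathbf E[D\mid s,a]\big)^2\le16\Lambda+\frac{32h}p+\frac{48\tau h^2}{p\Lambda}.$$
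Choose $\Lambda=h\sqrt{\tau/p}$. Since $1/p\le\sqrt{\tau/p}$, the right side is at most $96h\sqrt{\tau/p}$.

Applying the first inequality of (11) to $D$ itself, and using (a), also gives $\mathbf E_d\alpha^2\le4|\mathcal S|h/p\le4h^2/p$.

**(c)** Let $\alpha^-(s)=-\min_a\alpha(s,a)\ge0$. Let $d'$ be the stationary law of a policy that plays a minimizing action at every state. Under that policy, $W$ has zero mean increment, so
$$\sum_sd'(s)\alpha^-(s)=\sum_sd'(s)\,((P-I)W)(s)\le1.$$
Thus $\sum_s\alpha^-(s)\le h$. Since $\alpha$ is centered, $\max_a|\alpha(s,a)|\le\alpha^-(s)/p$. By (a), $d(s)\sum_a\pi(a|s)|\alpha(s,a)|\le4$. Multiplying the last two bounds and summing over $s$ proves the claim. ∎

### A.3 Proof of Lemma 3

By summing over coordinates, we may assume that $\psi$ is scalar. Let $g^2=\mathbf E_d\psi^2$, and let a prime denote evaluation at $s'$. Then $|\Gamma(f)|\le g\sqrt{\mathcal E(f)}$. Applying (2) to $(I-P)f$ gives
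$$\mathbf E_d[u(f-f')]=\Gamma(f).\tag{12}$$
Taking $f=u$ in (12) gives $\mathcal E(u)\le4g^2$. Taking $f=u$ in (2) gives $\|u\|^2\le8\tau g^2$.

Let $X=\mathbf E_d[u^2(V'-V)^2]$ and $f=uV^2$. Expanding both sides verifies the identity
$$u^2(V'-V)^2=2u(f'-f)-(u'^2V'^2-u^2V^2)+(u'-u)^2V'^2-2u^2V(V'-V).$$
We bound the expectations of the four terms.

- By (12), the first is $-2\Gamma(f)$. Since $f'-f=(u'-u)V'^2+u(V'-V)(V'+V)$, it is $\mathcal O(g^2\tau^2+g\tau\sqrt X)$.
- The second is zero by stationarity.
- The third is at most $9\tau^2\mathcal E(u)\lesssim g^2\tau^2$.
- Since $|\mathbf E[V'-V\mid s]|\le1$, the fourth is at most $6\tau\|u\|^2\lesssim g^2\tau^2$.

Hence $X\lesssim g^2\tau^2+g\tau\sqrt X$, which implies $X\lesssim g^2\tau^2$. Finally, $\sum_xd(x)\sigma^2(x)u(x)^2\le2\|u\|^2+2X$. ∎

### A.4 Proof of Theorem 1

The true quantities lie in the clipping ranges, so step 5 cannot increase any error. The event $\mathcal G^c$ contributes $\mathcal O(H^{-2})$, or $\mathcal O(G^2H^{-2})$ for the gradient. Part (d) then follows from Lemma 1. For the other parts, note that $\hat A-A$ is centered before clipping.

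**(a) and (e).** Index the coordinates of $\psi$ by state-action pairs $(y,a_0)$, and set
$$\psi_{y,a_0}(s,a)=\frac{1\{s=y\}\,(1\{a=a_0\}-\pi(a_0|y))}{\sqrt{d(y)\pi(a_0|y)}}.$$
For any function $X(s,a)$, we have $\|\mathbf E_d[\psi X]\|^2=\mathbf E_d(X-\mathbf E[X\mid s])^2$. Thus the error in (3) is $L(\hat A)$, $\kappa\le1$, and $\|u(x)\|^2$ is the quantity $\mathbf E_d\alpha^2$ of Lemma 2. Also, $\|\psi\|^2\le h/p$.

The last two terms of (3) are therefore $\mathcal O(\tau h/p)$, which is within both claimed bounds. Lemma 2(b) or 2(c) bounds the first term.

**(b)** For the pair $(y,a_0)$, let $p=\pi(a_0|y)$ and $q=d(y)p\ge p/h$. Take
$$\psi(s,a)=1\{s=y\}\,(1\{a=a_0\}-p)/q.$$
Then $\mathbf E_d[\psi(\hat A-A)]=(\hat A-A)(y,a_0)$, $|\psi|\le1/q$ and $\kappa=\mathbf E_d\psi^2\le1/q$. Lemma 2(a) gives $|u(x)|\le2/q$. Together with Lemma 3, this bounds the first two terms of (3) by $\mathcal O(\min\{\tau/q^2,\tau^2/q\})$. The third term is at most $\tau\min\{\tau,h\}/q$. Substituting $1/q\le h/p$ proves (b).

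**(c)** Take $\psi=(\hat d/d)\nabla\log\pi$, so that $\omega=\mathbf E_d[\psi\hat A]$ and $\|\psi\|\le2G$ when block 1 is good. Lemma 2(a) gives $\|u(x)\|\le4Gh$. With Lemma 3, the right side of (3) is $\mathcal O(G^2\tau\min\{\tau,h^2\})$.

It remains to bound
$$\mathbf E_d[\psi A]-\nabla J=\sum_s(\hat d(s)-d(s))\gamma(s),\qquad\gamma(s)=\mathbf E\big[(r+V(s')-V(s))\nabla\log\pi(a|s)\mid s\big].$$
Since $\mathcal E(V)\le8\tau$, we have $\mathbf E_d\|\gamma\|^2\lesssim G^2\tau$. Since $V=\sum_xd(x)\bar r(x)W_x$, Lemma 2(a) also gives $\|\gamma(s)\|\le G(1+2h)$. Applying Lemma 5(b) to each coordinate of $\gamma$ finishes the proof. ∎

## B Proofs for the Section of Lower Bound Analysis

### B.1 Proof of Lemma 4

Every transition law dominates $\lambda/2$ times the uniform law on states. This gives ergodicity. It also bounds the $\ell_1$ distance from stationarity after $\tau$ steps by $2(1-\lambda/2)^\tau\le2e^{-3}<1/4$.

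In cases (i) and (ii), the policy ignores $b$. Given the history of positions, actions and refresh times, a bit drawn at a refresh takes each value with probability at least $1/4$. Hence $d(c,i,b)\ge d(c,i)/4$.

**(i)** The chain on $(c,i)$ is doubly stochastic, so its stationary law is uniform.

**(ii)** The case $\theta=0$ is covered by (i), and $\theta<0$ follows from $\theta>0$ by reflection, since we use only $1\le v\le3$. So let $\theta>0$, and let $\nu$ be the stationary law of the walk without refreshes.

The net flow is the same across every edge of the cycle. Thus $f(i)=\nu(i)\pi_\theta(+1|i)$ satisfies
$$f(i)=\Phi+e^{-2\theta v(i+1)}f(i+1)$$
for a constant $\Phi$. Evaluating at a maximum and a minimum of $f$ gives
$$(1-e^{-2\theta})\max f\le\Phi\le(1-e^{-6\theta})\min f.$$
So $\max f\le3\min f$. Since $\pi_\theta(+1|i)\ge1/2$, it follows that $\max\nu\le6\min\nu$.

The uniform law dominates the invariant measure $\nu/(\ell\max\nu)$. A walk started uniformly therefore has mass at least $1/(6\ell)$ at every position at all times. The stationary position law with refreshes is a mixture of such laws, so $d\ge1/(24\ell)$.

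**(iii)** Counting only refreshes and stays,
$$d(s)\ge\frac\lambda{2|\mathcal S|}+(1-19\lambda)d(s).$$
Hence $d(s)\ge1/(38|\mathcal S|)=1/(76m\ell)$.

**The formulas.** The function $F$ has mean zero on every cycle. Substituting (4) and $J=1/2$ into the Bellman equation gives
$$Q(s,a)=\frac{b-1/2}\lambda+\zeta+(1-\lambda)F(c,i)+\frac\mu{\pi(a)}\big(F(c,i+a)-F(c,i)\big).$$
The average of this over $a\sim\pi$ equals (4), because $\zeta=(\lambda+2\mu(1-\cos\phi))F$. So the gain is $1/2$, and (4) has stationary mean zero. Subtracting the two action values gives (5). ∎

### B.2 Proof of Theorem 2

We use the bound $\mathrm{KL}(\mathrm{Ber}(\frac12+w)\,\|\,\mathrm{Ber}(\frac12-w))\le22w^2$ for $|w|\le1/4$.

**The testing argument.** In the family of Section 6, set $\delta^2=m/(44\lambda H)$. We will have $m\le h$, so $H\ge\tau h$ ensures $\delta\le1/4$. Reveal the refresh times to the estimator.

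Under $\pi$, the pair $(c,i)$ is uniform at all times. By the chain rule, the divergence between two trajectory laws whose sign vectors differ in one coordinate is at most $22H\lambda\delta^2/m=1/2$. By Pinsker's inequality, when $z$ is uniform, every guess of $z_c$ is wrong with probability at least $1/4$.

Suppose the target on cycle $c$ is a known vector plus $z_cw$, in a fixed weighted Euclidean norm. Guess $z_c$ by taking the candidate nearer to the estimate. A wrong guess implies squared error at least $\|w\|^2$, so that cycle contributes at least $\|w\|^2/4$ in expectation. This is Assouad's argument. We apply it to the states with $b=0$, each of which has stationary mass at least $1/(4m\ell)$.

**(a)** Replace $p$ by $\max\{p,108/\tau\}\le1/2$. This preserves the hypothesis and changes the claimed bound by at most a constant factor. Use the class in Lemma 4(i), with
$$\ell=\Big\lfloor\min\Big\{\sqrt{\tau p/12},\ h/76\Big\}\Big\rfloor\ge3,\qquad m=\Big\lfloor\frac h{76\ell}\Big\rfloor.\tag{13}$$
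Then $\mu/p\le1/2$ and $t_{\rm hit}\le h$.

With two actions, $\sum_a\pi(a)A(s,a)^2=p(1-p)(Q(s,+1)-Q(s,-1))^2$. On cycle $c$, expression (5) is $z_c$ times a fixed combination of $\cos(i\phi)$ and $\sin(i\phi)$. The sine coefficient has absolute value
$$\frac{\delta\ell^2\sin\phi}{k\,p(1-p)}\gtrsim\frac{\delta\ell}p.$$
The two modes are orthogonal, each with mean square $1/2$. Summing over the $m$ cycles,
$$\mathbf EL(\hat A)\gtrsim\frac{\delta^2\ell^2}p\asymp\frac{\tau h\ell}{pH}\asymp\frac{\tau h}H\min\Big\{\sqrt{\frac\tau p},\frac hp\Big\}.$$

**(d) and (e).** Take $p=1/2$, $\ell=3$ and $m=\lfloor h/228\rfloor$. By Lemma 4(iii), all policies have hitting time at most $h$. The computation above gives $\mathbf EL(\hat A)\gtrsim\delta^2\asymp\tau h/H$. By (4), the same testing argument gives $\mathbf E\|\hat V-V\|^2\gtrsim\delta^2/\lambda^2\asymp\tau^3h/H$.

**(c)** Take $p=1/2$, $m=1$, $\ell$ as in (13), and the class in Lemma 4(ii). Its score is bounded by $6$, and equals $av(i)$ at $\theta=0$. By (5),
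$$\nabla J(0)=\frac1{2\ell}\sum_iv(i)\big(Q(s,+1)-Q(s,-1)\big)=-z_1\frac{\delta\ell^2\sin\phi}k.$$
The expected squared error is therefore $\gtrsim\delta^2\ell^2\asymp\tau\min\{\tau,h^2\}/H$. Rescaling $\theta$ by $G/6$ gives the factor $G^2$.

**(b)** Here a simpler MDP suffices. Its states are $(x,b)$, with $x\in\{1,\dots,m\}$ and $m=\lfloor h/4\rfloor$. The reward is $b$, the initial state is uniform, and $\pi(+1)=p$. Put
$$q=p/m,\qquad\beta=\min\{1/2,\lambda/q\},\qquad\delta^2=\frac1{44Hq\beta}.$$
The conditions on $H$ give $\delta\le1/4$.

The coordinate $x$ is redrawn uniformly at every step. With probability $\lambda$, the bit is redrawn fairly. If $(x,a)=(1,+1)$, then with an additional probability $\beta$ it is redrawn with mean $1/2+z\delta$, where $z=\pm1$ is unknown. Otherwise the bit is unchanged.

As in Lemma 4, this MDP is ergodic, and the class $\pi_\theta\propto e^{a\theta}$ has $t_{\rm mix}\le\tau$ and $t_{\rm hit}\le4m\le h$.

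Under $\pi$, the bit is a Markov chain that is redrawn with probability $\rho=\lambda+q\beta\le2\lambda$. Hence the average of $V(x,1)-V(x,0)$ over $x$ is $1/\rho$, and
$$A((1,0),+1)=(1-p)\,\beta\,(1/2+z\delta)/\rho.$$
The divergence between the two trajectory laws is at most $22Hq\beta\delta^2=1/2$. The expected squared error is therefore at least a constant times
$$\frac{\beta^2\delta^2}{\lambda^2}\asymp\frac{\beta}{\lambda^2qH}\asymp\frac{\tau h}{pH}\min\Big\{\tau,\frac hp\Big\}.$$

In every part, the bound holds on average over the signs, and hence for some choice of signs. ∎

## C Some Auxiliary Lemmas for the Proofs

**Lemma 5.** (a) For every $f$, we have $\|Zf\|_\infty\le3\tau\|f\|_\infty$, $\|Zf\|\le4\tau\|f\|$ and $\mathcal E(Zf)\le8\tau\|f\|^2$. In particular, $\|V\|_\infty\le3\tau$, $\mathcal E(V)\le8\tau$ and $\sum_xd(x)\sigma^2(x)\le18\tau$.

(b) For $n\ge\tau h$ and any initial law, $\mathbf E\big(\frac1n\sum_{t<n}f(s_t)-\Pi f\big)^2\lesssim\tau\|f\|^2/n$.

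*Proof.* (a) Any two rows of $P^\tau$ are within total variation distance $1/4$. By submultiplicativity, $P^t-\Pi$ has norm at most $2\cdot4^{-\lfloor t/\tau\rfloor}$ on $L^\infty$. Its norm on $L^1(d)$ is at most $2$, so by interpolation its norm on $L^2(d)$ is at most $2\cdot2^{-\lfloor t/\tau\rfloor}$. Summing over $t$ gives the first two bounds. The rest follows from $\mathcal E(g)=2\mathbf E_d[g\,(I-P)g]$ and $\sigma^2(x)\le2+2\mathbf E[(V(s')-V(s))^2\mid s=x]$.

(b) The sum $\sum_{t<n}(f(s_t)-\Pi f)$ equals $Zf(s_0)-Zf(s_n)$ plus a martingale with conditional variances $\operatorname{Var}_{s_t}(Zf)$. The expected number of visits to $x$ is at most $nd(x)+3\tau\le4nd(x)$. So the martingale has second moment at most $4n\mathcal E(Zf)\lesssim n\tau\|f\|^2$. The squared boundary term is $\lesssim\tau^2h\|f\|^2\le n\tau\|f\|^2$. ∎

**Lemma 6** (Chung et al. 2012). Consider an ergodic chain with stationary law $d$, initial law $\rho$, and total variation distance at most $1/8$ from $d$ after $\tau$ steps from every state. Let $N$ be the number of visits to $x$ in $n$ steps. For $0\le\epsilon\le1$,
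$$\Pr\big(|N-nd(x)|\ge\epsilon nd(x)\big)\lesssim\Big(\sum_s\frac{\rho(s)^2}{d(s)}\Big)^{1/2}\exp\Big(-\frac{\epsilon^2nd(x)}{72\tau}\Big).$$

**Lemma 7** (Tropp 2012, Theorem 1.6). Let $X_j$ be independent, mean zero $n\times n$ matrices with $\|X_j\|\le R$. Suppose that $\|\sum_j\mathbf EX_jX_j^*\|\le v$ and $\|\sum_j\mathbf EX_j^*X_j\|\le v$. Then, for $t\ge0$,
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$
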